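# EVIDENCE OR RAW RECORDS: THE WORST-CASE COST OF FEDERATED CLUSTERING WITH SEPARABLE, INFORMATIVELY MISSING VIEWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated incomplete multi-view clustering aims to find clusters without moving raw features, and the pattern of missing views can be evidence about those clusters. We determine what this evidence is worth in communication. We consider $N$ samples from $K$ equally likely clusters and conditionally independent $D$-bit views, each of which determines the cluster through one of $2^L$ known balanced partitions. The mask is public, depends only on the cluster, and gives every nonempty pattern a probability bounded below. Let $\rho L$ be the information in the mask about the samples of the best-placed client. For $\log(ND)\ll L\ll\min\{N,D\}$ and unrestricted local computation, we prove three results. (i) The worst-case communication needed to cluster better than chance is, to leading order, $(2-\rho)DL/\log K$ bits if $\rho<1$ and zero if $\rho>1$. Uploading raw records attains this cost, and no interactive protocol improves the constant. For $K=2$, any fixed accuracy has the same leading cost. (ii) The threshold $\rho=1$ and the order $DL$ persist when $L\ll D$ is relaxed to $\log(NL)\ll D$. (iii) If also $N\ll D$ and $\rho<1$, then on a hard instance every successful protocol of length $2^{o(L)}$ nearly reveals at least $L/\log K$ individual records to a computationally unbounded server.

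## 1 INTRODUCTION

Multi-view clustering looks for a partition on which several descriptions of the same objects agree. When the views are conditionally independent given the cluster, agreement on unlabeled samples can stand in for supervision (Blum & Mitchell, 1998; Balcan & Blum, 2010). In *federated incomplete multi-view clustering* (FedIMVC), each view belongs to a different client and is missing for some samples. The clients exchange embeddings and pseudo-labels over several rounds (Chen et al., 2023; Ren et al., 2024), in the hope that this is cheaper and safer than pooling raw features.

**Related work.** Sportisse et al. (2021) showed that class-dependent missingness can help model-based clustering. CFIMC (Anonymous, 2027), our starting point, brings this idea to FedIMVC. It measures the evidence in a missing pattern by a Kullback-Leibler divergence and counts the bits sent by its own protocol, without relating the two. Lower bounds for feature-split data are known for estimating correlations and covariances (Hadar et al., 2019; Rahmani et al., 2025; Tan & Han, 2026) and for private regression (Auddy et al., 2026). Appendix A discusses the closest results in communication complexity and the origins of our techniques.

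**Evidence can replace communication.** The mask is a by-product of aligning sample identifiers. If it depends on the clusters, it gives each client weak labels before any feature is sent. This raises three questions.

**Question 1: how much communication does one bit of evidence save?** An answer must compare against all protocols, including those that amplify weak evidence over many rounds. **Question 2: can interaction beat uploading raw data?** Pseudo-labels are far shorter than records, but a client that knows nothing about the clusters may have no useful label to send. **Question 3: can raw records stay private if communication is cheap?** A long protocol might spread its disclosures thinly over many samples.

We answer these questions asymptotically, in the worst case over finite classes of balanced partitions, for the separable model of Section 2. There, $D$ is the length of a record, $L$ is the description length of a partition, and $\rho L$ is the evidence available to the best-placed client.

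- For $L\ll\min\{N,D\}$, beating chance costs $(2-\rho)DL/\log K$ bits to leading order when $\rho<1$, and nothing when $\rho>1$ (Corollary 3.3). With two clusters, **one bit of evidence saves one raw record**, until the cost jumps to zero at $\rho=1$.
- In that regime, **uploading raw records is optimal among all interactive protocols**, including the leading constant. For larger classes we obtain the same threshold and the same order of cost (Theorems 3.1 and 3.2).
- For $L,N\ll D$ and $\rho<1$, **successful protocols expose individual records** on the hard instance, even if they may send $2^{o(L)}$ bits (Theorem 3.4).

## 2 PRELIMINARIES

Logarithms and divergences are in base two, and $\mathrm{unif}$ is the uniform law. Appendix B states the supporting lemmas, and Appendix C contains all proofs.

**Definition 2.1** (Protocol). There are $N$ independent copies of $(Y,X^{(1:M)},\mathbf R)$, with cluster $Y\in[K]$, views $X^{(m)}\in\{0,1\}^D$ and pattern $\mathbf R\in\mathfrak R=\{0,1\}^M\setminus\{\mathbf 0\}$. Client $m$ holds the records $X_i^{(m)}$ for $i\in\mathcal O_m=\{i:R_i^{(m)}=1\}$. All parties know the mask $(\mathbf R_i)_{i\le N}$.

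In a *$B$-bit protocol*, the clients upload at most $B$ bits in total, one at a time, and every party sees every bit. They may use public coins and mutually independent private coins. The mask, the public coins and the previous bits determine who speaks next. At the end, client $m$ outputs a rule $g_m:\{0,1\}^D\to[K]$ for clustering its view.

The server holds no features, so this definition lets it compute and broadcast for free. Local computation and the number of rounds are unrestricted. The *advantage* of a rule for view $m$ is

$$\mathrm{adv}(g)=\max_{j,k}\big|P\big(g(X^{(m)})=j\mid Y=k\big)-P\big(g(X^{(m)})=j\big)\big|.$$

It vanishes exactly when $g(X^{(m)})$ is independent of $Y$. The accuracy of $g$ under any matching of labels is at most $1/K+\mathrm{adv}(g)$.

**Assumption 2.2** (Separable views with cluster-dependent missingness).

*(i) Structure:* $Y$ is uniform, and $X^{(1)},\dots,X^{(M)},\mathbf R$ are independent given $Y$.

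*(ii) Separability:* $Y=h_m^\star(X^{(m)})$ for some $h_m^\star$ in a known class $\mathcal H_m$ of at most $2^L$ maps. Every $h\in\mathcal H_m$ is *balanced*, meaning that $h(X^{(m)})$ is uniform.

*(iii) Positivity:* $P(\mathbf R=\boldsymbol r\mid Y=k)\ge\eta$ for all $\boldsymbol r\in\mathfrak R$ and all $k$.

**Visible evidence.** Let $p_{\boldsymbol r}$ be the law of $Y$ given $\mathbf R=\boldsymbol r$, and put

$$J_m=\sum_{\boldsymbol r:\,r_m=1}P(\mathbf R=\boldsymbol r)\,D_{\rm KL}(p_{\boldsymbol r}\|\mathrm{unif}),\qquad J=\max_mJ_m. \tag{1}$$

The same sum over all patterns is $I(Y;\mathbf R)$. Hence $I(Y;\mathbf R)/M\le J\le I(Y;\mathbf R)$, and $J=0$ exactly when views are missing completely at random.

**Assumption 2.3** (Asymptotic regime). The numbers $K,M\ge2$ and $\eta>0$ are fixed. The integers $N,L$ and the missingness mechanism depend on $D\to\infty$, with

$$\log(ND)=o(L),\qquad \log(NL)=o(D),\qquad NJ/L\to\rho\in[0,\infty).$$

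**Scope.** In the terms of CFIMC, the shared content is the cluster itself, it can be recovered from each view, and the propensity is cluster-level. The visibility indicators need not be independent of one another. Protocols may depend on the classes and on the mechanism, but not on the feature law. The restriction to finite $\rho$ is harmless, because surplus samples can be discarded.

## 3 THE PRICE OF FEDERATED CLUSTERING

### 3.1 Achievability: Raw Records and Maximum Evidence

Let $m$ be a client with $J_m=J$, let $l$ be another client, and choose an integer $n\ge0$. Reserve the first $\lceil 2n/\eta\rceil$ samples. Client $l$ uploads its records for the first $n$ complete samples among them, at a cost of $nD$ bits.

Call $h\in\mathcal H_m$ *consistent* if some $h'\in\mathcal H_l$ satisfies $h(X_i^{(m)})=h'(X_i^{(l)})$ on all $n$ samples. Client $m$ outputs a consistent $h$ that maximizes

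$$\hat J(h)=\sum_{\boldsymbol r:\,r_m=1}N_{\boldsymbol r}\,D_{\rm KL}\big(\hat p^{\,h}_{\boldsymbol r}\,\|\,\mathrm{unif}\big). \tag{2}$$

Here $N_{\boldsymbol r}$ counts the unreserved samples with pattern $\boldsymbol r$, and $\hat p^{\,h}_{\boldsymbol r}$ is the empirical law of $h(X^{(m)})$ on them. The mechanism enters only through the choice of $m$ and $n$.

**Theorem 3.1** (Achievability). *Let Assumptions 2.2 and 2.3 hold. In cases (i) and (ii) there is a constant $\alpha>0$ such that the output has advantage greater than $\alpha$ with probability $1-o(1)$, uniformly over classes and feature laws.*

*(i) $\rho>1$ and $n=0$.*

*(ii) $\rho\le1$, $N/L\to\infty$ and $n=\lceil(2-\rho+\delta)L/\log K\rceil$ for a fixed $\delta>0$.*

*(iii) In either case, if $K=2$ and $N/L\to\infty$, then for any fixed $\varepsilon>0$ two further messages of $O(L)$ bits give every client a rule of accuracy at least $1-\varepsilon$, up to swapping labels, with probability $1-o(1)$.*

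The constant has a simple explanation. There are $2^{2L}$ candidate pairs $(h,h')$. The mask supplies $\rho L$ of the $2L$ bits needed to single one out, and each uploaded record supplies $\log K$ more. When $\rho>1$, client $m$ no longer needs to identify $h'$ at all.

### 3.2 Converse: Interaction Does Not Help

**Theorem 3.2** (Converse). *Let Assumption 2.3 hold with $\rho<1$, for any mechanism satisfying Assumption 2.2(iii). There are a class $\mathcal H_1=\dots=\mathcal H_M$ and a prior over feature laws satisfying Assumption 2.2 with the following property. Fix $\alpha,\delta>0$. Under any $B$-bit protocol, the probability that some client has advantage greater than $\alpha$ tends to zero if either*

*(i) $L=o(D)$ and $B\le(2-\rho-\delta)DL/\log K$, or*

*(ii) $B\le(1-\rho-\delta)DL/\log K$.*

Call $b\ge0$ *achievable* if, for some $\alpha>0$, protocols with $(b+o(1))DL/\log K$ bits give some client advantage greater than $\alpha$ with probability $1-o(1)$, uniformly over classes and feature laws. Let $b^\star$ be the infimum of the achievable values. The two theorems give the main result.

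**Corollary 3.3** (Exact price). *Under Assumptions 2.2 and 2.3, with $N/L\to\infty$ and $L=o(D)$,*

$$b^\star=\begin{cases}2-\rho,&\rho<1,\\[2pt]0,&\rho>1.\end{cases} \tag{3}$$

*Without the condition $L=o(D)$, one still has $1-\rho\le b^\star\le2-\rho$ for $\rho<1$ and $b^\star=0$ for $\rho>1$. For $K=2$, the same statements hold if every client must reach accuracy $1-\varepsilon$, for any fixed $\varepsilon\in(0,\frac12)$.*

The drop at $\rho=1$ in Eq. (3) is discontinuous. Even if every client has 99% of the evidence that it needs, the protocol must send slightly more than half of what it would send with no evidence. Moreover, only the largest $J_m$ appears, so pooling evidence across clients gains nothing to leading order.

### 3.3 Exposure of Individual Records

A *guess of size $s$* names a client $m$, a set of $s$ identifiers in $\mathcal O_m$, and a $D$-bit string for each identifier. It is *correct* if all the strings equal the corresponding records.

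**Theorem 3.4** (Exposure). *In the setting of Theorem 3.2, suppose that $L=o(D)$ and $N=o(D)$. Fix $\alpha>0$ and $0<\delta<1-\rho$, and put*

$$s=\Big\lfloor\Big(1+\frac{1-\rho-\delta}{M-1}\Big)\frac{L}{\log K}\Big\rfloor .$$

*For every protocol with $2^{o(L)}$ bits, the mask, the public coins and the transcript determine a list of $2^{o(Ds)}$ guesses of size $s$ such that*

$$P\big(\text{some client has advantage}>\alpha\text{ and no guess is correct}\big)\to0 .$$

On the hard instance, a list of this size made without the transcript contains a correct guess with probability at most $2^{-(1-o(1))Ds}$. A successful protocol therefore removes all but a vanishing fraction of the uncertainty about $s$ individual records. For $M=2$ and $N/L\to\infty$, their number matches Theorem 3.1(ii) as $\delta\to0$. For $\rho>1$, by contrast, a client can beat chance without any message.

## 4 CONCLUSIONS AND FUTURE WORK

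For separable, conditionally independent views, informative missingness has an exact value in communication. In the regime of Eq. (3), each bit of visible evidence saves $D/\log K$ bits, and the remaining cost disappears once one client has $L$ bits of evidence. Below that point, no protocol improves on uploading raw records in the worst case.

Three limitations remain. (1) The hard class is a random table, so structured classes may be much cheaper, and our protocol uses exhaustive search. (2) The exact constant is proved only for $L=o(D)$, and for $K>2$ the upper bound only beats chance. (3) Theorem 3.4 needs $N=o(D)$ and an unbounded server. It does not rule out computational security or protocols with secret shared keys.

## A DETAILED RELATED WORK

**Communication complexity.** With complete data, each client holds a set of candidate labelings, and the sets share a planted element. For unstructured sets, the related disjointness problem has complexity linear in their size (see Håstad & Wigderson, 2007). For linear partitions over a finite field, the sets are subspaces, and tight quadratic bounds for subspace intersection are known (Sherstov & Storozhenko, 2024). Our sets are exponentially large but succinctly described. We are not aware of an earlier result that gives the leading constant for this task or its dependence on the mask.

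**Memory and memorization.** Products of description length and record length also arise in memory bounds for supervised learning (Raz, 2016; Garg et al., 2018). Brown et al. (2021) show that accurate models must sometimes memorize entire examples. Theorem 3.4 concerns the transcript, which must expose records even though the final rule has only $L\ll D$ bits.

**Techniques.** Eq. (2) is a variant of maximum mutual information decoding (Csiszár & Körner, 2011). Theorem 3.1(iii) is the co-training reduction to noisy labels (Angluin & Laird, 1988; Blum & Mitchell, 1998). Stopping when a likelihood ratio first becomes large follows Raz (2016) and Simchowitz et al. (2018). Charging communication to fixed coordinates is the idea behind lifting theorems (Göös et al., 2016; Lovett et al., 2022), and Lemma B.1(iv) uses the branching argument of Erdős & Rado (1960). The step that yields the constant $2-\rho$ is the row-replacement argument in Lemma B.1(iii).

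## B ADDITIONAL THEORETICAL RESULTS

### B.1 The Hard Family

Identify $[K]$ with $\mathbb Z_K$, and put

$$\mathcal U=[2^L],\qquad A=N^2D,\qquad Z=\lfloor 2^D/(AK)\rfloor=2^{(1-o(1))D},\qquad \tau=3D^2 .$$

A record is a triple $(a,z,c)\in[A]\times[Z]\times\mathbb Z_K$, which fits in $D$ bits. We call $a$ its *tag*. Given a table of vectors $w(a,z)\in\mathbb Z_K^{\mathcal U}$, define the class

$$h_u(a,z,c)=w(a,z)_u+c,\qquad u\in\mathcal U .$$

The prior draws $u_1,\dots,u_M$ independently and uniformly. Given $Y$, the view $X^{(m)}$ is uniform on $h_{u_m}^{-1}(Y)$. Thus $(a,z)$ is uniform and independent of $(Y,\mathbf R,u_m)$, each view is marginally uniform, and Assumption 2.2 holds. Write $\mathrm{adv}_u$ for the advantage when $u_m=u$.

Fix $n\le N$ distinct tags $a_1,\dots,a_n$, and let $\mathcal X=[Z]\times\mathbb Z_K$. Each $x\in\mathcal X^n$ defines a matrix with entries $h_u(a_i,x_i)$. Its rows are $v_{a_i}(x_i)\in\mathbb Z_K^{\mathcal U}$, and its columns are the candidate labelings $h_u(x)\in\mathbb Z_K^n$. For $\mathcal Y\subseteq\mathbb Z_K^n$ of density $\beta=|\mathcal Y|K^{-n}$, let $S_{\mathcal Y}(x)$ be the number of $u$ with $h_u(x)\in\mathcal Y$. Define

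$$\Gamma_s=72+12\tau K^s2^{-L},\qquad \mathcal B_s(\mathcal Y)=\big\{x:\ S_{\mathcal Y}(x)>\tfrac12\,2^L\beta\,\Gamma_s+\tau\big\}. \tag{4}$$

**Lemma B.1** (A good table). *For large $D$, there is a table with the following properties for all $n\le N$, all distinct tags and all $\mathcal Y$. Here $x$ is uniform.*

*(i) If $K^2/\alpha^2+1\le2^{D/3}$, every rule $g$ has $\mathrm{adv}_u(g)>\alpha$ for at most $K^2/\alpha^2$ indices $u$.*

*(ii) $\mathbb E\,S_{\mathcal Y}(x)^q\le e\,(2^L\beta+q)^q$ for an integer $q=(1-o(1))D/\log K$.*

*(iii) If $L=o(D)$, then $P(x\in\mathcal B_s(\mathcal Y))\le2^{-D's}$ for $1\le s\le3L$, where $D'=(1-o(1))D$.*

*(iv) If $L=o(D)$, $N=o(D)$ and $1\le s\le 3L$, then $\mathcal B_s(\mathcal Y)$ is covered by at most $(NK^{N+1})^s$ sets, each obtained by fixing $s$ coordinates of $x$.*

*The numbers $q$ and $D'$ do not depend on $n$, the tags or $\mathcal Y$.*

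### B.2 What a Message Says About the Labels

A *weight* is a function $\kappa:\mathcal X^n\to[0,1]$ with mean $\varphi>0$. Let $\nu$ be the law under which $u$ is uniform and $x$ is independent of $u$, with probability proportional to $\kappa(x)$. For $\mathcal E\subseteq\mathcal X^n$, put

$$f(y)=K^n\,\nu\big(h_u(x)=y,\ x\notin\mathcal E\big).$$

**Definition B.2** (Certificate). A triple $(\mathcal E,\Gamma,\vartheta)$ with $\Gamma,\vartheta\ge1$ is a *certificate* for $\kappa$ if

$$\nu\big(x\notin\mathcal E,\ f(h_u(x))>\Gamma\big)\le\vartheta\,2^{-L}.$$

**Lemma B.3** (Three certificates). *Every weight has the following certificates.*

*(i) $(\emptyset,\Gamma_s,2\tau+2)$, if $L=o(D)$ and $s=\lceil(\log(1/\varphi)+L)/D'\rceil\le3L$.*

*(ii) $(\emptyset,\Gamma,q\Gamma)$ with $\Gamma=2(e/\varphi)^{1/q}$.*

*(iii) $(\mathcal E,\Gamma_s,2\tau+1)$ for any $s\ge1$, where $\mathcal E$ is a union of $L$ sets of the form $\mathcal B_s(\mathcal Y)$.*

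### B.3 From Messages to Protocols

Condition on the mask, the public coins and all tags, and suppose that each client's tags are distinct. Let $x^m\in\mathcal X^{\mathcal O_m}$ be the remaining data of client $m$. Let $\mathbf Y$ be the vector of clusters, and put

$$\ell_m(y)=\prod_{i\in\mathcal O_m}Kp_{\mathbf R_i}(y_i),\qquad \Lambda=2^{NJ+L^{2/3}}=2^{(\rho+o(1))L}.$$

Pad the transcript to $B$ bits, and write $\Pi_t$ for its first $t$ bits. Given all data, a prefix $\pi$ has probability $\prod_m\kappa_m^\pi(x^m)$, where $\kappa_m^\pi$ is the probability that client $m$ produces its own bits of $\pi$. Appending a bit changes only the speaker's factor.

Let $\varphi_m^\pi$ be the mean of $\kappa_m^\pi$. Then $Q(\pi)=\prod_m\varphi_m^\pi$ is the probability of $\pi$ under independent uniform data.

**Lemma B.4** (First crossing). *Let $\mathcal N$ be a prefix-closed set of prefixes with positive $Q$-probability that contains the empty prefix. Suppose that for $\pi\in\mathcal N$ each $\kappa_m^\pi$ has a certificate $(\mathcal E_m^\pi,\Gamma_m^\pi,\vartheta_m^\pi)$ depending only on $m$ and $\kappa_m^\pi$, and that*

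$$\Lambda\,\vartheta_m^\pi\prod_{l\ne m}\Gamma_l^\pi\le W\qquad\text{for all }m\text{ and all }\pi\in\mathcal N .$$

*Let $\mathcal G$ be the event that $\ell_m(\mathbf Y)\le\Lambda$ for all $m$ and that $x^m\notin\mathcal E_m^{\Pi_t}$ for all $m,t$ with $\Pi_t\in\mathcal N$. Then, for fixed $\alpha$ and large $D$,*

$$P\Big(\mathcal G,\ \max_m\mathrm{adv}(g_m)>\alpha\Big)\le W\Big[\big(B+MK^2\alpha^{-2}\big)2^{-L}+Q(\Pi_B\notin\mathcal N)\Big]. \tag{5}$$

## C PROOFS

### C.1 Conventions and Auxiliary Results

A sum $S$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^{tS}\le\exp((e^t-1)\mathbb ES)$. Markov's inequality with $t=\ln(1+\epsilon)$ and with $t=\ln6$ gives

$$P\big(S>(1+\epsilon)\mathbb ES+\theta\big)\le2^{-\epsilon\theta}\qquad(0<\epsilon\le1,\ \theta\ge0), \tag{6}$$

$$P(S\ge\theta)\le2^{-\theta}\qquad(\theta\ge6\,\mathbb ES). \tag{7}$$

**Lemma C.1** (Concentration of the evidence). *For each $m$, $\log\ell_m(\mathbf Y)$ has mean $NJ_m$ and variance $O(L)$. In particular, $\max_m\ell_m(\mathbf Y)\le\Lambda$ with probability $1-o(1)$.*

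*Proof.* It is a sum of $N$ independent copies of $R^{(m)}\log(Kp_{\mathbf R}(Y))$, which has mean $J_m$. Positivity gives $Kp_{\boldsymbol r}(k)\ge\eta$, so $|\log(Kp_{\boldsymbol r}(k))|=O(\|p_{\boldsymbol r}-\mathrm{unif}\|_1)$. By Pinsker's inequality, each term has second moment $O(J_m)$. Since $NJ=O(L)$, Chebyshev's inequality finishes the proof. ∎

### C.2 Proof for Section 3.1

*Proof of Theorem 3.1.* With probability $1-o(1)$, the reserved samples include $n$ complete ones. There are $(1-o(1))N$ unreserved samples.

*Step 1 (the true partition).* The map $h_m^\star$ is consistent. Empirical laws maximize the likelihood, so $\hat J(h_m^\star)$ is at least the sum of $\log(Kp_{\mathbf R_i}(Y_i))$ over the unreserved visible samples. By Lemma C.1, for any fixed $\zeta>0$, we have $\hat J(h_m^\star)\ge(\rho-\zeta)L$ with probability $1-o(1)$.

*Step 2 (weak partitions rarely score well).* Let $h\in\mathcal H_m$ have $\mathrm{adv}(h)\le\alpha<1/K$, and let $p^h_{\boldsymbol r}$ be the law of $h(X^{(m)})$ given $\mathbf R=\boldsymbol r$. Balance gives

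$$|Kp^h_{\boldsymbol r}(j)-1|=\Big|\sum_k\big(p_{\boldsymbol r}(k)-\tfrac1K\big)\big(KP(h=j\mid Y=k)-1\big)\Big|\le K\alpha\|p_{\boldsymbol r}-\mathrm{unif}\|_1 .$$

For any law $p$ on $[K]$, the inequality $\ln t\le t-1$ now gives

$$\sum_jp(j)\ln\big(Kp^h_{\boldsymbol r}(j)\big)\le\sum_j\big(p(j)-\tfrac1K\big)\big(Kp^h_{\boldsymbol r}(j)-1\big)\le K\alpha\,\|p-\mathrm{unif}\|_1\|p_{\boldsymbol r}-\mathrm{unif}\|_1 .$$

Hence, by Pinsker's inequality,

$$D_{\rm KL}(p\|p^h_{\boldsymbol r})\ge(1-K\alpha)D_{\rm KL}(p\|\mathrm{unif})-K\alpha\,D_{\rm KL}(p_{\boldsymbol r}\|\mathrm{unif}).$$

Given the mask, there are at most $(N+1)^{K2^M}=2^{o(L)}$ tuples of empirical laws. Each has probability at most $2^{-\sum N_{\boldsymbol r}D_{\rm KL}(\hat p^h_{\boldsymbol r}\|p^h_{\boldsymbol r})}$, where sums run over patterns with $r_m=1$. Positivity gives $\sum N_{\boldsymbol r}D_{\rm KL}(p_{\boldsymbol r}\|\mathrm{unif})\le NJ/\eta$. Therefore

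$$P\big(\hat J(h)\ge(\rho-\zeta)L\big)\le2^{-[(1-K\alpha)(\rho-\zeta)-K\alpha\rho/\eta-o(1)]L}. \tag{8}$$

If $\rho>1$, the bracket exceeds 1 by a constant for small $\alpha$ and $\zeta$. A union bound over $h$ proves (i).

*Step 3 (weak partitions are rarely consistent).* Given $Y$, $\mathbf R$ and $X^{(l)}$, the variable $h(X^{(m)})$ takes any value with probability at most $1/K+\alpha$. So $h$ is consistent with probability at most $2^L(1/K+\alpha)^n$, independently of the event in Eq. (8).

Multiply the two bounds and sum over $h$. As $\alpha,\zeta\to0$, the resulting exponent divided by $L$ tends to

$$1-\rho+1-(2-\rho+\delta)=-\delta.$$

Thus, for small fixed $\alpha$ and $\zeta$, with probability $1-o(1)$ no weak partition is both consistent and scored as highly as $h_m^\star$. This proves (ii).

*Step 4 (two clusters).* Reserve $O(L)$ additional samples at the start, and assume $\varepsilon<1/4$. The output $g$ of client $m$ is balanced. After possibly swapping the labels, $g(X^{(m)})$ therefore equals $Y$ with probability $\frac12+a$, where $a>\alpha$, independently of $Y$, the mask and the other views.

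Client $m$ uploads the values of $g$ on $n'$ fresh complete samples. A rule for another view that has error $\ep\llap{}silon$-free notation $\mathrm{err}$ on complete samples agrees with these values with probability $\frac12+a(1-2\,\mathrm{err})$. Each other client maximizes empirical agreement over its class and the label-swapped class. By Hoeffding's inequality and a union bound, $n'=O(L/(\alpha\eta\varepsilon)^2)$ gives $\mathrm{err}\le\eta\varepsilon$ with probability $1-o(1)$. By positivity, the population error is then at most $\varepsilon$. One of these clients repeats the step for client $m$, which proves (iii). ∎

### C.3 Proofs for Appendix B

*Proof of Lemma B.1.* Draw all entries of the table independently and uniformly. We show that each property holds with probability $1-o(1)$.

*(i) Few correlated partitions.* Let $\chi_{u,k}=K\,\mathbb I[h_u=k]-1$, and take inner products under a uniform record. Then $\|\chi_{u,k}\|^2=K-1$, and for $u\ne u'$,

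$$\langle\chi_{u,k},\chi_{u',k}\rangle=K\,P_{a,z}\big(w(a,z)_u=w(a,z)_{u'}\big)-1 .$$

By Hoeffding's inequality, all these inner products are at most $2^{-D/3}$ in absolute value, except with probability $2^{2L+1}\exp(-2AZ\,2^{-2D/3}/K^2)=o(1)$.

For each $k$ and each set $V$ of at most $2^{D/3}$ indices, the Gram matrix of $(\chi_{u,k})_{u\in V}$ then has norm at most $K$. Hence

$$\sum_{u\in V}\mathrm{adv}_u(g)^2\le\sum_{j,k}\sum_{u\in V}\langle\mathbb I[g=j],\chi_{u,k}\rangle^2\le K^2 .$$

This excludes a set of $\lfloor K^2/\alpha^2\rfloor+1$ indices with advantage above $\alpha$.

*(ii) Moments.* Let $q$ be the largest integer with $K^q\le Z/(4N^2(L+3)D)$. Fix a tag, $q$ distinct indices and a pattern in $\mathbb Z_K^q$. The fraction of $(z,c)$ producing that pattern is an average over $z$ of independent $[0,1]$-valued variables with mean $K^{-q}$.

Apply Eq. (6) with $\epsilon=1/(2N)$ and $\theta=ZK^{-q}/(2N)$. The fraction exceeds $(1+1/N)K^{-q}$ with probability at most $2^{-(L+3)D}$. There are at most $2^{(L+2)D}$ choices, so with probability $1-o(1)$ none exceeds it.

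The rows are independent under uniform $x$. Any $j\le q$ columns with distinct indices therefore all lie in $\mathcal Y$ with probability at most $(1+1/N)^n\beta^j\le e\beta^j$. Expand $S_{\mathcal Y}^q$ over ordered tuples of indices. Each successive index is either new, contributing at most $2^L\beta$, or one of at most $q$ repetitions. This gives (ii).

*A common estimate for (iii) and (iv).* From now on $3L\le D$. We may assume that, for all $j\le D$ records with distinct tags and every pattern in $\mathbb Z_K^j$,

$$\#\{u:\ h_u\text{ takes this pattern on these records}\}\le6\cdot2^LK^{-j}+\tau . \tag{9}$$

Indeed, the count is binomial with mean $2^LK^{-j}$. By Eq. (7), each of the at most $2^{2D^2}$ instances fails with probability at most $2^{-3D^2}$.

Call any $n\times2^L$ matrix *bad* if the number of its columns in $\mathcal Y$ exceeds the threshold in Eq. (4). Fix table rows satisfying Eq. (9) at a set $I$ of fewer than $s$ positions, and fill the other positions with independent uniform vectors. The columns are then independent. The expected number of them in $\mathcal Y$ is at most

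$$\big(6\cdot2^LK^{-|I|}+\tau\big)\sum_{y_I}P_{\rm unif}(\mathcal Y\mid y_I)\le\beta\,(6\cdot2^L+\tau K^s)=\tfrac1{12}2^L\beta\,\Gamma_s .$$

By Eq. (7),

$$P(\text{this matrix is bad})\le2^{-\tau}. \tag{10}$$

*(iii) Step 1 (tests of one row).* A *test for tag $a$* is a set of the form

$$E=\Big\{v\in\mathbb Z_K^{\mathcal U}:\ \exists\,x_1,\dots,x_j\in\mathcal X\ \text{ with }\sum_uG_u\big(v_u,\,v_{b_1}(x_1)_u,\dots,v_{b_j}(x_j)_u\big)>\theta\Big\}.$$

Here $0\le j<3L$, the tags $b_1,\dots,b_j$ differ from $a$, each $G_u$ maps $\mathbb Z_K^{j+1}$ to $\{0,1\}$, and $\theta\in\{0,\dots,2^L\}$. The number $T$ of choices of $(a,j,b,G,\theta)$ satisfies $\log T=2^{O(L)}$. Put

$$\lambda=N(\log T+D)/Z=2^{-(1-o(1))D}.$$

For a fixed choice, $E$ depends only on table entries with tags other than $a$. Given those entries, $P_x(v_a(x)\in E)$ is an average over $z$ of independent $[0,1]$-valued variables with mean $\mathrm{unif}(E)$. Apply Eq. (6) with $\epsilon=1/N$ and take a union bound. With probability at least $1-2^{-D}$, every test satisfies

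$$P_x\big(v_a(x)\in E\big)\le\big(1+\tfrac1N\big)\,\mathrm{unif}(E)+\lambda\,\mathbb I\big[\exists x:\ v_a(x)\in E\big]. \tag{11}$$

The indicator can be inserted because the left side vanishes whenever the indicator does.

*Step 2 (replacing the rows).* Fix such a table, and then any $\mathcal Y$ and $s\le3L$. For $I\subseteq\{j+1,\dots,n\}$, draw rows $1,\dots,j$ as $v_{a_i}(x_i)$ with uniform $x_i$. Draw the rows in $\{j+1,\dots,n\}\setminus I$ uniformly from $\mathbb Z_K^{\mathcal U}$. Let $\Phi(j,I)$ be the probability that *some* choice of table rows $v_{a_i}(x_i)$, $i\in I$, makes the matrix bad. We must bound $\Phi(n,\emptyset)$.

Suppose that $j\ge1$ and $|I|<s$, and condition on all drawn rows other than row $j$. The values of row $j$ for which the event occurs form a test for $a_j$: take $G_u$ to be the indicator of $\mathcal Y$ with the known entries of column $u$ substituted. Averaging Eq. (11) gives

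$$\Phi(j,I)\le\big(1+\tfrac1N\big)\,\Phi(j-1,I)+\lambda\,\Phi(j-1,I\cup\{j\}).$$

*Step 3 (unrolling).* Apply this recursion until $j=0$ or $|I|=s$, and use $\Phi\le1$ when $|I|=s$. For $|I|<s$, Eq. (10) and a union bound over $x_I$ give $\Phi(0,I)\le2^{Ds-\tau}\le2^{-2D^2}$. Thus

$$\Phi(n,\emptyset)\le e\big[(1+\lambda)^N2^{-2D^2}+(N\lambda)^s\big]\le(4N\lambda)^s$$

for large $D$, because $2^{-D}\le N\lambda\le1$ and $s\le D$. This is (iii) with $D'=\log(1/(4N\lambda))$.

*(iv) Covering.* Fix $x_I$ with $|I|<s$. If $I=[n]$, Eq. (10) shows that $x_I$ is not bad. Otherwise, call two extensions of $x_I$ *disjoint* if their $z$-components differ at every position outside $I$.

Consider any $K^N$ pairwise disjoint extensions. Under the random table, their rows outside $I$ are independent and uniform, also given the rows in $I$. By Eq. (10), the probability that the rows in $I$ satisfy Eq. (9) and all these extensions are bad is at most $2^{-3D^2K^N}$. The number of choices of $n$, $s$, $I$, $\mathcal Y$, the tags and the extensions is at most

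$$N\cdot3L\cdot2^N\cdot2^{K^N}\cdot2^{DNK^N}\le2^{2D^2K^N}.$$

With probability $1-o(1)$, no such bad family exists.

A maximal pairwise disjoint family of bad extensions of $x_I$ therefore has fewer than $K^N$ members. Every bad extension shares a $z$-component outside $I$ with one of them. Consequently, at most $NK^{N+1}$ ways of fixing one more coordinate cover all bad extensions. Start from $I=\emptyset$ and repeat $s$ times. ∎

*Proof of Lemma B.3.* Given $\mathcal E$ and $\Gamma$, let $\mathcal Y=\{f>\Gamma\}$ have density $\beta$, and let $p=\nu(x\notin\mathcal E,\ h_u(x)\in\mathcal Y)$. Then

$$p=K^{-n}\sum_{y\in\mathcal Y}f(y)\ge\beta\Gamma .$$

We also use that the density of $x$ under $\nu$, relative to the uniform law, is at most $1/\varphi$.

*(i)* Split according to whether $x\in\mathcal B_s(\mathcal Y)$. Lemma B.1(iii) gives

$$p\le\tfrac12\beta\Gamma_s+\tau2^{-L}+2^{-D's}/\varphi\le p/2+(\tau+1)2^{-L}.$$

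*(ii)* Jensen's inequality and Lemma B.1(ii) give

$$2^Lp=\mathbb E_\nu S_{\mathcal Y}\le(e/\varphi)^{1/q}(2^L\beta+q)\le2^Lp/2+q\Gamma/2 .$$

*(iii)* Start from $\mathcal E_0=\emptyset$. Define $f_j,\mathcal Y_j,\beta_j,p_j$ from $(\mathcal E_j,\Gamma_s)$, and set $\mathcal E_{j+1}=\mathcal E_j\cup\mathcal B_s(\mathcal Y_j)$. Then $f_{j+1}\le f_j$, so $\mathcal Y_{j+1}\subseteq\mathcal Y_j$. By Eq. (4),

$$p_{j+1}\le\tfrac12\beta_j\Gamma_s+\tau2^{-L}\le p_j/2+\tau2^{-L}.$$

Hence $p_L\le(2\tau+1)2^{-L}$, and we take $\mathcal E=\mathcal E_L$. ∎

*Proof of Lemma B.4.* Prefixes with $Q(\pi)=0$ never occur and can be ignored. Let $f_m^\pi$ and $\nu_m^\pi$ be the objects of Appendix B.2 for client $m$. We view $f_m^\pi$ as a function of the full label vector.

*Step 1 (change of measure).* Given $\mathbf Y=y$, the pairs $(u_m,x^m)$ are independent, and each is uniform on $\{(u,x):h_u(x)=y_{\mathcal O_m}\}$. It follows that

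$$\mathbb E\big[\kappa_l^\pi(x^l)\,\mathbb I[x^l\notin\mathcal E_l^\pi]\ \big|\ \mathbf Y=y\big]=\varphi_l^\pi f_l^\pi(y).$$

Also, $(u_m,x^m)$ has marginal density $\ell_m(h_u(x))$ relative to the uniform law.

Let $\mathcal G_m^\pi$ be the event that $\ell_m(\mathbf Y)\le\Lambda$ and that, for every $l\ne m$, both $x^l\notin\mathcal E_l^\pi$ and $f_l^\pi(\mathbf Y)\le\Gamma_l^\pi$. Integrate out the clients $l\ne m$ given $\mathbf Y$, and then use the marginal density. For every $F\ge0$ and every prefix $\pi$ of length $t$,

$$\mathbb E\big[F(u_m,x^m);\ \Pi_t=\pi,\ \mathcal G_m^\pi\big]\le\Lambda\Big(\prod_{l\ne m}\Gamma_l^\pi\Big)\,Q(\pi)\ \mathbb E_{\nu_m^\pi}F. \tag{12}$$

This requires certificates only for the clients $l\ne m$.

*Step 2 (the first violation).* Call time $t$ *regular* if $\Pi_t\in\mathcal N$ and $f_m^{\Pi_t}(\mathbf Y)\le\Gamma_m^{\Pi_t}$ for all $m$. Time 0 is regular, since balance gives $f_m\le1$ there.

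On $\mathcal G$, suppose that $t$ is the first irregular time, that $\Pi_t=\pi$, and that client $m$ has just spoken. The weights and certificates of the other clients are unchanged, so $\mathcal G_m^\pi$ holds. There are two cases.

- If $\pi\notin\mathcal N$, Eq. (12) with $F=1$ gives probability at most $WQ(\pi)$. These first exits from $\mathcal N$ contribute at most $WQ(\Pi_B\notin\mathcal N)$ in total.
- If $\pi\in\mathcal N$, then $x^m\notin\mathcal E_m^\pi$ and $f_m^\pi(h_{u_m}(x^m))>\Gamma_m^\pi$. Eq. (12) and the certificate give probability at most $W2^{-L}Q(\pi)$. Summing over prefixes and over $t\le B$ gives at most $WB2^{-L}$.

*Step 3 (the output).* If every time is regular, then $\mathcal G$ implies $\mathcal G_m^{\Pi_B}$ for every $m$. Given $x^m$ and the transcript, the private coins of client $m$ are independent of the indices, the labels and the other clients' data.

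Let $F(u,x)$ be the probability that the output of client $m$, on data $x$ and transcript $\pi$, has $\mathrm{adv}_u>\alpha$. Under $\nu_m^\pi$, the index $u$ is uniform and independent of $x$. Lemma B.1(i) therefore gives $\mathbb E_{\nu_m^\pi}F\le K^2\alpha^{-2}2^{-L}$. Apply Eq. (12) and sum over $\pi$ and $m$. Together with Step 2, this proves Eq. (5). ∎

### C.4 Proofs for Sections 3.2 and 3.3

Use the table of Lemma B.1 and the prior of Appendix B.1. Some client has a repeated tag with probability at most $MN^2/A=o(1)$. By Lemma C.1, $\max_m\ell_m(\mathbf Y)>\Lambda$ with probability $o(1)$. The bounds below are uniform in the mask, the public coins and the distinct tags, so they can be averaged over these.

*Proof of Theorem 3.2.* We may decrease $\delta$ so that $\delta<1-\rho$. Take

$$\mathcal N=\{\pi:\ Q(\pi)\ge2^{-B-L}\}.$$

There are at most $2^B$ transcripts, so $Q(\Pi_B\notin\mathcal N)\le2^{-L}$. For $\pi\in\mathcal N$, we have $\sum_m\log(1/\varphi_m^\pi)\le B+L$.

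*(i)* Use Lemma B.3(i), and let $s_m$ be its parameter for client $m$. Then

$$\sum_ms_m\le\frac{B+(M+1)L}{D'}+M\le\big(2-\rho-\delta+o(1)\big)\frac{L}{\log K}.$$

In particular $s_m\le3L$, so the certificates exist. Since $\tau=2^{o(L)}$,

$$\prod_{l\ne m}\Gamma_{s_l}\le2^{o(L)}\prod_{l\ne m}\max\{1,K^{s_l}2^{-L}\}\le2^{o(L)}\max\{1,K^{\sum_ls_l}2^{-L}\}\le2^{(1-\rho-\delta+o(1))L}.$$

*(ii)* Use Lemma B.3(ii). Then

$$\vartheta_m^\pi\prod_{l\ne m}\Gamma_l^\pi\le q\,2^M\big(e^M2^{B+L}\big)^{1/q}\le2^{(1-\rho-\delta+o(1))L}.$$

In both cases, the sets $\mathcal E_m^\pi$ are empty, and Lemma B.4 applies with $W=2^{(1-\delta+o(1))L}$. Since $B\le2DL=2^{o(L)}$, the right side of Eq. (5) is at most $2^{-(\delta-o(1))L}$, which tends to zero. ∎

*Proof of Theorem 3.4.* Let $\mathcal N$ contain all prefixes of positive $Q$-probability. Use Lemma B.3(iii) with the stated $s$, which is at most $2L$. Then

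$$\Lambda\,(2\tau+1)\,\Gamma_s^{M-1}\le2^{(1-\delta+o(1))L}.$$

Since $B=2^{o(L)}$, the right side of Eq. (5) tends to zero. Except with probability $o(1)$, an advantage above $\alpha$ therefore implies that $x^m\in\mathcal E_m^{\Pi_t}$ for some $m$ and $t$.

The set $\mathcal E_m^{\Pi_t}$ is determined by the mask, the public coins, the tags and the transcript. By Lemma B.1(iv), it is covered by at most $L(NK^{N+1})^s$ assignments of $s$ coordinates. Together with the tags, each assignment is a guess of size $s$.

List these guesses for every client, every time and every possible choice of tags. The list contains a correct guess whenever $x^m\in\mathcal E_m^{\Pi_t}$ for some $m$ and $t$. Its size is at most

$$A^{MN}M(B+1)L\,(NK^{N+1})^s=2^{O(N\log(ND))+o(L)+O(Ns)}=2^{o(Ds)},$$

because $N=o(D)$, $\log(ND)=o(L)$ and $s$ is of order $L$. ∎
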